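# Predtron Revisited: A Direct Proof of the Loss Bound for General Prediction Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Predtron, due to Jain, Natarajan and Tewari, extends the perceptron to arbitrary finite prediction problems. Its loss bound was derived from a convex surrogate, three lemmas about that surrogate, and the regret bound for online gradient descent. We prove the same bound, for the same algorithm and step size, without any of these. One comparison between the two maximizers that the algorithm computes allows Novikoff's norm argument to go through. The proof takes a few lines and needs a weaker margin condition. It also gives the asymptotically optimal constant, and shows that a larger step size removes the dependence on the smallest non-zero loss.

## 1 Introduction

The classical analysis of the perceptron [2, 3] looks only at the length of the weight vector. Each mistake moves this vector a fixed distance in the direction of a separator, but adds at most a constant to its squared length. Hence there cannot be many mistakes.

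For general prediction problems, this argument appears to break down. Predtron [1] updates against a prediction that need not be the one it made. The update can be positively correlated with the current weights. Moreover, the quantity to be bounded is a sum of unequal losses. The analysis in [1] therefore goes through online convex optimization.

We show that the classical argument suffices. First, we prove the main theorem of [1] (Theorem 1 below) from a single observation: the prediction used in the update is at least as costly as the one made, and the excess cost bounds the unwanted correlation. Apart from this, the proof (Appendix A) uses only Cauchy–Schwarz and the expansion of a square. Second, we compare it with the earlier proof and read off sharper bounds (Section 3). Third, we apply it to ranking (Section 4) and to the two variants of Predtron (Appendix B). The proof of Theorem 1 does not depend on these additions.

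**Related Work.** The only earlier proof of the theorem that we know is the one in [1]. Related bounds for ranking [4] and structured prediction [5] also use surrogates and regret. The norm argument we use is due to Block [2] and Novikoff [3]. It has been adapted to perceptrons with margins [6, 7], whose updates have bounded positive correlation with the weights, and to structured perceptrons [8, 9]. These are the closest precedents for our proof. The other classical argument, due to Ridgway, tracks the distance to a rescaled separator (see [10] for a recent account), as does the usual regret analysis of gradient descent. Both halves of our comparison are familiar in structured prediction. One is the reason that margin-rescaled hinge losses dominate the task loss [11, 12], as in [1, Lemma 9]. The other, that loss-augmented decoding can only increase the loss, underlies the updates in [13]. Our contribution is to combine them with the norm argument so that the full bound of [1] comes out.

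## 2 Framework and Main Result

We work in the setting of [1]. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ denote the Frobenius inner product and norm.

### 2.1 Labels, Predictions, and Scores

Predictions lie in $[k]$, labels lie in $[\ell]$, and $\mathbf L:[k]\times[\ell]\to\mathbb R_+$ is a loss that is not identically zero. Write $c$ for its smallest positive value and $C$ for its largest value. Every label $y$ has a non-empty set $\Sigma_y=\{\sigma:\mathbf L(\sigma,y)=0\}$ of correct predictions.

Each prediction $\sigma$ is represented by a Euclidean unit vector $\operatorname{rep}(\sigma)\in\mathbb R^d$. On an input $X\in\mathbb R^p$, a matrix $W\in\mathbb R^{d\times p}$ gives $\sigma$ the score $\langle\operatorname{rep}(\sigma),WX\rangle$.

### 2.2 Margins

Let $\gamma>0$. Call a sequence $(X_1,y_1),\dots,(X_n,y_n)$ *$\gamma$-separated* if some $W^\star$ with $\|W^\star\|_F=1$ satisfies

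$$
\langle \operatorname{rep}(\sigma)-\operatorname{rep}(\sigma'),\,W^\star X_\tau\rangle\ \ge\ \gamma
\qquad\text{for all }\tau\in[n],\ \sigma\in\Sigma_{y_\tau},\ \sigma'\notin\Sigma_{y_\tau}. \tag{1}
$$

Linear separability with margin $\gamma$, as defined in [1], requires (1) and also *compatibility*: $W^\star$ must give exactly the same score to all correct predictions. We do not assume compatibility.

### 2.3 Algorithm

**Algorithm 1** (Predtron [1], with step size $\eta>0$). Start from $W_1=\mathbf 0$. In round $\tau$:

1. Receive $X_\tau$ and let $s(\sigma)=\langle\operatorname{rep}(\sigma),W_\tau X_\tau\rangle$.
2. Predict a maximizer $\sigma_\tau$ of $s$. Receive $y=y_\tau$ and incur the loss $\mathbf L_\tau=\mathbf L(\sigma_\tau,y)$.
3. If $\mathbf L_\tau=0$, set $W_{\tau+1}=W_\tau$.
4. Otherwise the round is a *mistake*. Take any $\sigma_y\in\Sigma_y$ and a maximizer $\tilde\sigma_\tau$ of $\mathbf L(\cdot,y)+s(\cdot)$, and set
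$$
W_{\tau+1}=W_\tau+\eta\Delta_\tau,\qquad \Delta_\tau=\big(\operatorname{rep}(\sigma_y)-\operatorname{rep}(\tilde\sigma_\tau)\big)X_\tau^\top .
$$

Any rule may be used to break ties. In the notation of [1], $\Delta_\tau=-\nabla_\tau$, and the objective in step 4 differs from theirs by an additive constant.

**Theorem 1.** *On any $\gamma$-separated sequence with $\|X_\tau\|_2\le R$ for all $\tau$, Algorithm 1 with $\eta=c/(4R^2)$ has total loss*

$$
\sum_{\tau=1}^n\mathbf L_\tau\ \le\ \frac{4R^2C^2}{c\,\gamma^2}.
$$

This is [1, Theorem 1] under a weaker hypothesis. The idea of the proof is that a mistake of cost $\mathbf L_\tau$ adds at most $\eta(2C-\mathbf L_\tau)$ to the squared norm of the weights. Costly mistakes therefore leave less room for the norm to grow, while every mistake makes progress $\eta\gamma$ along $W^\star$.

## 3 Relationship to Existing Results

From now on, $S=\sum_{\tau=1}^n\mathbf L_\tau$ is the total loss and $M$ is the number of mistakes.

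**The Original Proof.** The proof in [1] introduces a convex surrogate and shows that it dominates the loss (Lemma 9), has a self-bounded gradient (Lemma 10), and vanishes at margin $C$ (Lemma 11). It then identifies the algorithm with gradient descent on an adaptively defined sequence of functions, and applies a regret bound against the comparator $CW^\star/\gamma$. Of all this, we keep only the comparison of maximizers behind Lemma 9 and the trivial bounds $\|\Delta_\tau\|_F\le 2R$ and $\mathbf L_\tau\ge c$ on mistakes. There is no surrogate, convexity, regret bound or rescaled comparator.

Our proof is not obtained by writing out that regret bound. Without compatibility, Lemma 11 is false. If $W^\star$ scores another correct prediction above $\sigma_y$, the surrogate is positive at every positive multiple of $W^\star$. We never compare two correct predictions, because $\tilde\sigma_\tau$ turns out to be incorrect on every mistake.

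**Binary Classification.** With the 0-1 loss and $\operatorname{rep}(\sigma)=\pm1$, Theorem 1 is Novikoff's theorem with its exact constant. Any proof of Theorem 1 thus proves that result too. Ours adds two lines to the classical proof: the comparison (2) and the completed square (5).

**Perceptrons with Margins.** Once (2) is known, one could bound every correlation $\langle W_\tau,\Delta_\tau\rangle$ by $C-c$, count updates as in [6, 7], and use $S\le CM$. This misses Theorem 1 by a factor $2-c/C$. Keeping the actual loss in the norm recursion is what recovers the constant.

**Other Step Sizes.** The same computation applies to every $\eta$.

**Corollary 2.** *On any sequence as in Theorem 1, Algorithm 1 with any $\eta>0$ satisfies*

$$
S\ \le\ \frac{(C+2\eta R^2)^2}{2\eta\gamma^2}.
$$

The choice $\eta=C/(2R^2)$ gives $S\le 4R^2C/\gamma^2$. In [1], this bound is obtained for a modified algorithm, Predtron.LD. Corollary 2 shows that changing the step size is enough.

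At the original step size, Corollary 2 gives $S\le(1+\frac{c}{2C})^2\cdot 2R^2C^2/(c\gamma^2)$. As $C/c\to\infty$, this halves the bound of Theorem 1, and the resulting constant cannot be improved.

**Proposition 3.** *For every integer $N\ge2$ there are a problem with $C/c=N$, a sequence that is linearly separable with margin $\gamma$ in the sense of [1], and a tie-breaking rule, such that Algorithm 1 with $\eta=c/(4R^2)$ has*

$$
S\ \ge\ \Big(1-\frac1N\Big)^2\,\frac{2R^2C^2}{c\,\gamma^2}.
$$

## 4 Subset Ranking

In subset ranking [1, Section 4], an input is a matrix $X_\tau\in\mathbb R^{m\times p_0}$ with one row per document, and a prediction is a permutation of the documents. The learner keeps a vector $w\in\mathbb R^{p_0}$. The product $X_\tau w$ replaces $WX_\tau$ in (1) and in Algorithm 1, and the update direction is $\Delta_\tau=X_\tau^\top(\operatorname{rep}(\sigma_y)-\operatorname{rep}(\tilde\sigma_\tau))$.

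**Corollary 4.** *Let the loss take values in $[0,1]$, as the NDCG loss does. On any $\gamma$-separated sequence with $\|X_\tau\|_{\rm op}\le R$, this algorithm with $\eta=1/(2R^2)$ has $S\le4R^2/\gamma^2$.*

At the smaller step size, [1, Corollary 5] has the factor $2^{Y_{\max}+3}m^2\log_2^2(2m)$ in place of $4$, where $Y_{\max}$ is the top relevance grade. It also assumes compatibility, which forces the separator to give identical scores to equally relevant documents.

## A Proof of Theorem 1

*Proof.* Consider a mistake round $\tau$, and note that $\langle W_\tau,\Delta_\tau\rangle=s(\sigma_y)-s(\tilde\sigma_\tau)$. Since $\tilde\sigma_\tau$ maximizes $\mathbf L(\cdot,y)+s$ and $\sigma_\tau$ maximizes $s$,

$$
\mathbf L(\tilde\sigma_\tau,y)-\mathbf L_\tau\ \ge\ s(\sigma_\tau)-s(\tilde\sigma_\tau)\ \ge\ \max\{0,\ \langle W_\tau,\Delta_\tau\rangle\}. \tag{2}
$$

Thus $\mathbf L(\tilde\sigma_\tau,y)\ge\mathbf L_\tau>0$, so (1) gives $\langle W^\star,\Delta_\tau\rangle\ge\gamma$. Also $\langle W_\tau,\Delta_\tau\rangle\le C-\mathbf L_\tau$ by (2), and $\eta\|\Delta_\tau\|_F^2\le4\eta R^2=c\le\mathbf L_\tau$. Hence

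$$
\|W_{\tau+1}\|_F^2-\|W_\tau\|_F^2\ =\ 2\eta\langle W_\tau,\Delta_\tau\rangle+\eta^2\|\Delta_\tau\|_F^2\ \le\ \eta\,(2C-\mathbf L_\tau). \tag{3}
$$

Sum over the $M$ mistakes, whose losses add up to $S$. As $W_1=\mathbf 0$, Cauchy–Schwarz gives

$$
(\eta\gamma M)^2\ \le\ \langle W^\star,W_{n+1}\rangle^2\ \le\ \|W_{n+1}\|_F^2\ \le\ \eta\,(2CM-S). \tag{4}
$$

Since $(C-\eta\gamma^2M)^2\ge0$, we conclude that

$$
S\ \le\ 2CM-\eta\gamma^2M^2\ \le\ \frac{C^2}{\eta\gamma^2}\ =\ \frac{4R^2C^2}{c\,\gamma^2}. \tag{5}
$$

□

## B Algorithm Variants

The norm argument also recovers the two other general bounds of [1], again without compatibility.

### B.1 Loss Driven Updates

Predtron.LD takes $\tilde\sigma_\tau$ to be a highest scoring incorrect prediction and sets $W_{\tau+1}=W_\tau+\eta\mathbf L_\tau\Delta_\tau$.

**Theorem 5** (cf. [1, Theorem 14]). *On any sequence as in Theorem 1, Predtron.LD with any $\eta>0$ has $S\le4R^2C/\gamma^2$.*

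*Proof.* On a mistake, $s(\tilde\sigma_\tau)\ge s(\sigma_\tau)\ge s(\sigma_y)$, so $\langle W_\tau,\Delta_\tau\rangle\le0$. By (1), $\langle W^\star,\Delta_\tau\rangle\ge\gamma$. Summing as in (4),

$$
(\eta\gamma S)^2\le\|W_{n+1}\|_F^2\le4\eta^2R^2\sum_\tau\mathbf L_\tau^2\le4\eta^2R^2CS. \qquad\square
$$

### B.2 Other Norms

Let $\|\cdot\|$ be a norm with dual $\|\cdot\|_\star$, and suppose that $\psi=\frac12\|\cdot\|^2$ is $\alpha$-strongly convex with respect to $\|\cdot\|$. By the duality between strong convexity and smoothness [14, Theorem 3], the conjugate $\psi^*=\frac12\|\cdot\|_\star^2$ is differentiable and, for all $\Theta$ and $V$,

$$
\|\Theta+V\|_\star^2\ \le\ \|\Theta\|_\star^2+2\langle\nabla\psi^*(\Theta),V\rangle+\|V\|_\star^2/\alpha. \tag{6}
$$

Predtron.Link starts from $\Theta_1=\mathbf 0$ and adds $\eta\Delta_\tau$ to $\Theta_\tau$ on each mistake. It computes its scores from $W_\tau=(\nabla\psi)^{-1}(\Theta_\tau)=\nabla\psi^*(\Theta_\tau)$.

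**Theorem 6** (cf. [1, Theorem 15]). *Suppose that (1) holds with $\|W^\star\|=1$, and that $\|uX_\tau^\top\|_\star\le R\|u\|_2$ for all $u$ and $\tau$. Then Predtron.Link with $\eta=\alpha c/(4R^2)$ has $S\le4R^2C^2/(\alpha c\gamma^2)$.*

*Proof.* Inequality (2) is unchanged, and $\eta\|\Delta_\tau\|_\star^2/\alpha\le c$. So (6) gives the upper bound in (3) for the increments of $\|\Theta_\tau\|_\star^2$. Since $\eta\gamma M\le\langle W^\star,\Theta_{n+1}\rangle\le\|\Theta_{n+1}\|_\star$, we get $S\le C^2/(\eta\gamma^2)$ as in (4) and (5). □

## C Proofs for Results in Sections 3 and 4

*Proof of Corollary 2.* For general $\eta$, the increment in (3) is at most $\eta(2C-2\mathbf L_\tau+4\eta R^2)$. Summing as in (4) gives $S\le(C+2\eta R^2)M-\frac12\eta\gamma^2M^2$. The claim follows by maximizing over real $M$. □

*Proof of Proposition 3.* Let $a=1/\sqrt N$, $b=\sqrt{1-a^2}$ and $n=N(N-1)$. Take labels $y\in[n]$ and three predictions:

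| $\sigma$ | $1$ | $2$ | $3$ |
|---|---|---|---|
| $\operatorname{rep}(\sigma)$ | $(a,b)$ | $(-a,b)$ | $(a,-b)$ |
| $\mathbf L(\sigma,y)$ | $0$ | $N$ | $N-y/N$ |

Let $p=1$, $X_\tau=1$ and $y_\tau=\tau$, and break ties toward the largest index. Then $R=c=1$, $C=N$ and $\eta=1/4$. The unit vector $W^\star=(b,a)^\top$ gives scores $(2ab,0,0)$. So (1) holds with $\gamma^2=4a^2b^2=4(N-1)/N^2$. Compatibility holds because each label has only one correct prediction.

We show by induction that $W_\tau=((\tau-1)a/2,\,0)^\top$, which is true for $\tau=1$. These weights give scores $(u,-u,u)$ with $u=(\tau-1)/(2N)$, so $\sigma_\tau=3$. The values of $\mathbf L(\cdot,\tau)+s$ are $(u,\ N-u,\ N-u-1/N)$. As $u<N/2$, we get $\tilde\sigma_\tau=2$. The update is therefore $\eta\Delta_\tau=(a/2,0)^\top$, which completes the induction.

Since $n+1\le N^2$, it follows that

$$
S=\sum_{\tau=1}^n\Big(N-\frac\tau N\Big)\ \ge\ \frac{nN}{2}\ =\ \Big(1-\frac1N\Big)^2\,\frac{2N^2}{\gamma^2}. \qquad\square
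$$

*Proof of Corollary 4.* The proofs of Theorem 1 and Corollary 2 use only two properties of $\Delta_\tau$. Its norm is at most $2R$, and its inner product with any weights is the score they give $\sigma_y$ minus the score they give $\tilde\sigma_\tau$. Both hold for the ranking update. Those proofs use $C$ only as an upper bound on the loss, so we may apply Corollary 2 with $C=1$ and $\eta=1/(2R^2)$. □
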